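\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf Almost-Sure Distributed Hypothesis Testing in Networks of Unknown Size: The Optimal Worst-Case Cost Is $m-1$ Expected Transmissions per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents must identify, with probability one, which of $m$ hypotheses generates their private signals. Sundaram and Mitra showed that finitely many transmissions suffice when the agents know the diameter of the network. We ask how small this number can be, and measure an algorithm by the expected number of transmissions of an agent, in the worst case over agents and problem instances. When the agents have no bound on the size or diameter of the network and share no randomness, the optimal cost is $m-1$. The lower bound holds on rings, even with messages of any length, private coins, arbitrary unique identifiers, and no limit on time. Conversely, for every $\epsilon>0$, an anonymous algorithm with $m$-bit messages has cost at most $m-1+\epsilon$ on all strongly connected networks. We then consider a known diameter. With identifiers, it lowers the cost to at most $3+\epsilon$ on undirected networks. On directed networks of any known diameter $D\ge m+3$, the optimal cost remains $m-1$ for deterministic anonymous algorithms that use their signals only through rounded local beliefs.
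\end{abstract}

\section{Introduction}
In a network of battery-powered sensors, every use of a transmitter has a price, and much of that price is paid however short the message is. Yet sensors that each see only part of their environment must speak if the network is to learn. A basic design question is therefore how many times each of them has to speak.

We study this question for {\it distributed hypothesis testing}, also called {\it social learning}. One of $m$ states is true, each agent observes a private stream of signals, and all agents must eventually identify the true state. The standard rules combine neighboring beliefs at every time-step by linear pooling \cite{jad}, log-linear pooling \cite{nedic,lalitha}, or a minimum \cite{minrule}. Later rules communicate at geometrically spaced times \cite{sparse}, or use event-triggered and quantized messages \cite{event}. Sundaram and Mitra \cite{SM} showed that communication can end altogether. In their Process of Elimination (PoE) algorithm, each agent rounds its local belief to a set of candidate states, and the network intersects these sets. Their variant PoE-FC stops transmitting almost surely, provided that the agents know the diameter $D$. It makes every agent transmit at least $D$ times, and repeats this whenever an epoch begins with a changed local set. No lower bound is given there.

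Lower bounds are delicate in this model, because silence and timing carry information. For this reason, bounds on the bits needed for set disjointness \cite{braverman} do not apply. The classical message lower bounds for rings assume asynchrony \cite{burns,pachl}, deterministic anonymous agents \cite{asw}, or algorithms that are comparison-based or limited in time \cite{FL}. Without such restrictions, a ring of $n$ agents with identifiers can elect a leader with $O(n)$ messages in total \cite{FL}. Kuhn and Oshman \cite{KO} showed that ignorance of the diameter costs {\it time} in directed networks with short messages. We are not aware of an earlier lower bound on the number of transmissions for the learning problem.

\subsection*{Contributions of this paper}
Our main result (Theorem~\ref{thm:lower}) is that every algorithm that learns almost surely on rings of all sizes requires $m-1$ expected transmissions from an agent in the worst case. The agents may use unbounded messages, memory and time, as well as private coins and arbitrary unique identifiers. They do not share randomness.

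Second, we show that this constant is exact (Theorem~\ref{thm:upper}). For every $\epsilon>0$, we give an algorithm that learns in finite time with at most $m-1+\epsilon$ expected transmissions per agent, on every strongly connected network. It sends $m$-bit vectors, as PoE-FC does, but does not need the diameter.

Third, we examine what the diameter is worth. On undirected networks with identifiers, it reduces the cost from $m-1$ to at most $3+\epsilon$ (Proposition~\ref{prop:three}). On directed networks of diameter $D\ge m+3$, it gives no reduction to deterministic anonymous algorithms that work from rounded local beliefs, a class that includes PoE and PoE-FC (Theorem~\ref{thm:known}).

\subsection*{Notation and Terminology}
A {\it network} is a finite, strongly connected directed graph without loops or parallel edges. We write $n$ for its number of agents and $D$ for its diameter. Agent $j$ {\it listens to} agent $i$ if $(i,j)$ is an edge. The network is {\it undirected} if this relation is symmetric. In an {\it undirected ring}, each agent listens to its left and right neighbors and can tell them apart. In a {\it directed ring}, it listens only to its left neighbor. We write $e_\theta$ for the point mass at $\theta$, and a.s.\ for almost surely.

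\section{Problem Formulation}
Let $\Theta=\{1,\dots,m\}$, with $m\ge2$, be the set of states, and let $\theta^*$ be the true one. At each time-step $t=1,2,\dots$, agent $i$ observes a signal from a finite set, with distribution $l_i(\cdot|\theta^*)$. It {\it distinguishes} $\theta$ from $\theta'$ if $l_i(\cdot|\theta)\ne l_i(\cdot|\theta')$. The states that it cannot tell apart form its {\it classes}, which partition $\Theta$. We use the signal model of \cite{SM}.

\begin{assumption}\label{as:signals}
The vector of all signals is independent and identically distributed over time. Every $l_i(\cdot|\theta)$ is strictly positive. Each agent knows its own likelihoods, but not those of the others.
\end{assumption}

\begin{assumption}[Global Identifiability]\label{as:ident}
Every two states are distinguished by some agent.
\end{assumption}

The agents have a common clock, and each numbers its incoming edges, which we call {\it ports}. At time $t$, an agent observes its signal and then either stays silent or transmits one finite string. The string reaches all agents that listen to it by the end of that step. Each agent $i$ then outputs a belief $\mu_{i,t}$, which is a distribution on $\Theta$.

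An {\it algorithm} is a rule for these choices. It may use $m$, the time, and the agent's likelihoods, number of ports, signals, private coins and received messages. It may also use the agent's {\it identifier}, where the identifiers are arbitrary distinct positive integers. If it does not, it is {\it anonymous}. The rule has no other information about the network.

\subsection*{Objective}
An {\it instance} consists of a network, its identifiers, a signal model satisfying Assumptions~\ref{as:signals} and~\ref{as:ident}, and a true state. An algorithm is {\it correct} on a family of networks if, in every instance on that family, $\mu_{i,t}\to e_{\theta^*}$ a.s.\ for all $i$. Let $N_i$ be the number of time-steps at which agent $i$ transmits. The {\it cost} of the algorithm on the family is the supremum of $\E[N_i]$ over all those instances and all agents.

\begin{problem}
For a given family of networks, find the infimum of the cost over all correct algorithms.
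\end{problem}

The family expresses what the agents know. For example, knowing the diameter means that the algorithm need only be correct on networks of that diameter.

\section{Towards a Lower Bound: Gaining Intuition}
This section is informal, and the proofs do not depend on it.

\subsection{Why Might Fewer Transmissions Be Enough?}
If every agent knew the class of $\theta^*$, ordinary flooding would have cost $m-1$: keep the intersection of all sets heard so far, and transmit whenever it shrinks. This looks wasteful. An agent with two or more candidates knows, by Assumption~\ref{as:ident}, that more evidence exists somewhere. It could wait for that evidence and forward everything at once.

\subsection{Why Can the Agents Not Afford to Wait?}
Take a stretch of a ring that holds evidence against a set $E$ of states, chosen so that its central agent transmits about as often as such evidence can ever make it. Suppose that evidence against one further state never forces this agent to speak again. Then the stretch acts as a wall. By placing the evidence against each remaining state between its own walls, we obtain a ring that satisfies Assumption~\ref{as:ident} and never learns.

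\medskip\noindent\textbf{Key Insight.} Some further state must therefore force one more transmission. For randomized algorithms a wall holds only with some probability. We will show that any fixed positive probability already leads to failure, so that each step gains a whole transmission.

\section{A General Lower Bound for Networks of Unknown Size}

\begin{theorem}\label{thm:lower}
Every algorithm that is correct on all undirected rings has cost at least $m-1$ on that family. The same holds for directed rings.
\end{theorem}

Building a costly ring out of costly segments is an idea of Burns \cite{burns} and of Pachl, Korach and Rotem \cite{pachl}, who could delay messages adversarially. Here the network is synchronous, and distance provides the only delay. The proof is the same for both kinds of ring. Throughout, we fix a correct algorithm and assume that its cost is finite.

\subsection{Components of the Proof}
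\subsubsection*{Sensors}
All signals are binary and independent across agents. A {\it blank} agent sees fair coin flips in every state. An agent of {\it type} $c\in\Theta$ sees flips of bias $2/3$ in state $c$, and fair flips in every other state. Suppose that a ring contains every type except $\theta$, and no agent of type $\theta$. It then satisfies Assumption~\ref{as:ident}, and all its signals are fair when $\theta^*=\theta$. In this section, all probabilities refer to independent fair signals and independent private coins.

\subsubsection*{Words, lines and windows}
For $E\subseteq\Theta$, an {\it $E$-word} is a finite sequence of agents with distinct identifiers, each blank or of a type in $E$. An {\it $E$-line} is a two-sided infinite sequence of this kind, linked as in a ring. A word or line {\it avoids} a finite set $F$ if it uses no identifier in $F$. By adding blank agents, any $E$-word avoiding $F$ extends to an $E$-line avoiding $F$.

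The transmissions of an agent up to time $T$ depend only on the identifiers, types, signals and coins of the agents within distance $T$. In particular, the algorithm has a well-defined run on a line. An {\it $E$-window} is an $E$-word of length $2T+1$ with $T\ge1$, and $T$ is its {\it deadline}. Its {\it value} is the expected number of transmissions of its central agent up to time $T$. This is the same in every ring or line that contains the window. Define
\begin{equation}\label{eq:V}
V(E)=\inf_{F\text{ finite}}\ \sup\{\text{value of }W:\ W\text{ is an $E$-window avoiding }F\}.
\end{equation}

\begin{lemma}\label{lem:cost}
If $E\ne\Theta$, then $V(E)$ is at most the cost of the algorithm.
\end{lemma}
\begin{proof}
Pick $\theta\notin E$. Given an $E$-window, append one agent of each type other than $\theta$ and close the word into a ring. With $\theta^*=\theta$, this is an instance with fair signals. Hence the value of the window is at most the cost.
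\end{proof}

We also use a standard second-moment fact.

\begin{lemma}\label{lem:pairs}
Among $K\ge2/p$ events, each of probability at least $p>0$, there are two whose intersection has probability at least $p^2/2$.
\end{lemma}
\begin{proof}
If $X$ counts the events that occur, then $\E[X(X-1)]\ge\E X(\E X-1)\ge K^2p^2/2$. The left side is a sum over fewer than $K^2$ ordered pairs of events.
\end{proof}

\subsection{Each Additional State Forces a Transmission}

\begin{lemma}\label{lem:step}
If $|\Theta\setminus E|\ge2$, then $V(E\cup\{c\})\ge V(E)+1$ for some $c\notin E$.
\end{lemma}

\begin{proof}
All these quantities are finite by Lemma~\ref{lem:cost}. Suppose the claim is false, and choose $\delta\in(0,1)$ with $V(E\cup\{c\})<V(E)+1-2\delta$ for all $c\notin E$. Set
\[
\rho=\frac{\delta^4}{8},\qquad \eta=\frac{\rho^m}{25m}\le\delta .
\]
The supremum in \eqref{eq:V} does not increase when $F$ grows. So there is one finite set $F$ such that, among windows avoiding $F$, every $E$-window has value at most $V(E)+\eta$, and every $(E\cup\{c\})$-window with $c\notin E$ has value at most $V(E)+1-2\delta$. All words and lines below avoid $F$.

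\medskip\noindent{\it Step 1: Gates.}
A {\it gate} is the central agent of a specified $E$-window of value at least $V(E)-\eta$. By \eqref{eq:V}, such a window can be chosen to avoid any finite set of identifiers. We can therefore use any finite number of gates, with no identifier repeated. A gate is {\it quiet} if it never transmits after its deadline.

On a line, the expected total number of transmissions of an agent is the limit of the values of ever larger windows centered at it. Subtracting the value of the gate's own window bounds its expected number of late transmissions. Markov's inequality then gives
\begin{align}
\Prob(g\text{ is quiet})&\ge1-2\eta &&\text{for a gate $g$ on an $E$-line},\label{eq:q1}\\
\Prob(g\text{ is quiet})&\ge2\delta-\eta\ge\delta &&\text{for a gate $g$ on an $(E\cup\{c\})$-line}.\label{eq:q2}
\end{align}

\medskip\noindent{\it Step 2: Muting.}
Let $M$ be a finite set of gates with disjoint windows, on a ring or a line. The {\it muted run} uses the same signals and coins as the true run, but discards every message that a gate of $M$ tries to send after its deadline. A gate {\it leaks} if it makes such an attempt in the muted run. For $f,h\in M$, let $[f,h]$ be the word running from the first agent of the window of $f$ to the last agent of the window of $h$. We need two facts.

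\begin{itemize}
\item[(a)] No gate of $M$ leaks if and only if all gates of $M$ are quiet in the true run, and in that case the two runs coincide. This is because the runs agree until the first late attempt by a gate of $M$.
\item[(b)] In the muted run, the behavior of the agents strictly between $f$ and $h$ is determined by the word $[f,h]$, its signals and coins, and the set of its gates that are muted. It does not depend on the surrounding ring or line. Indeed, these agents listen only to one another and to $f$ and $h$. The messages of $f$ up to its deadline are determined by its window, and its later messages are discarded. The same holds for $h$.
\end{itemize}

Suppose that $f,g,h$ are distinct consecutive gates of $M$ on a ring, and that $[f,h]$ is an $E$-word. Then
\begin{equation}\label{eq:leak}
\Prob(g\text{ leaks})\le6\eta .
\end{equation}
To see this, use (b) to replace the ring by an $E$-line containing $[f,h]$, with only $f,g,h$ muted. By \eqref{eq:q1}, all three gates are quiet there with probability at least $1-6\eta$. By (a), $g$ does not leak on this event.

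\medskip\noindent{\it Step 3: Sealed blocks.}
Fix $c\notin E$. Form a {\it group} by concatenating the windows of $\lceil2/\delta\rceil$ gates. Concatenate $\lceil4/\delta^2\rceil$ groups, with one agent of type $c$ between each two consecutive groups, and extend this word to an $(E\cup\{c\})$-line.

By \eqref{eq:q2} and Lemma~\ref{lem:pairs}, each group contains two gates that are both quiet with probability at least $\delta^2/2$. Apply Lemma~\ref{lem:pairs} again, to these events, one for each group. We obtain gates $a,a',b',b$, in this order, that are all quiet with probability at least $\rho$. The gates $a,a'$ lie in one group, and $b',b$ lie in a later one.

Let $B_c=[a,b]$, with {\it outer gates} $a,b$ and {\it inner gates} $a',b'$. This block contains an agent of type $c$, while $[a,a']$ and $[b',b]$ are $E$-words. Place $B_c$ in any ring and mute exactly these four of its gates. By (a) and (b), the event
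\[
G_c=\{\text{neither inner gate of $B_c$ leaks}\}
\]
has probability at least $\rho$, and depends only on the signals and coins of $B_c$. We build such a block for every $c\notin E$, using disjoint sets of identifiers.

\medskip\noindent{\it Step 4: An observer.}
Using new identifiers, form a block $B_0$ from the window of a gate, one agent of each type in $E$, a blank agent $w$, and the window of a second gate, in this order. Both gates count as outer gates. When they are muted, (b) shows that the beliefs of $w$ depend only on $B_0$. The events $\{\mu_{w,t}\to e_\theta\}$ for $\theta\notin E$ are disjoint, and there are at least two of them. Hence we can fix $\theta\notin E$ such that
\[
G_0=\{\mu_{w,t}\not\to e_\theta\text{ in the muted run}\}
\]
has probability at least $1/2$.

\medskip\noindent{\it Step 5: A ring that fails to learn.}
Join $B_0$ and the blocks $B_c$ for $c\notin E\cup\{\theta\}$ into a ring. The types present are exactly those other than $\theta$. So $\theta^*=\theta$ gives an instance with fair signals. Let $M$ consist of all outer and inner gates.

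There are between $2$ and $m$ blocks, and hence at most $2m$ outer gates. For each outer gate, the word between its two neighbors in $M$ is an $E$-word, so \eqref{eq:leak} applies. The events $G_0$ and $G_c$ are independent, because they depend on disjoint blocks. Therefore
\[
\Prob(G_0\text{ occurs and no gate leaks})\ \ge\ \frac{\rho^m}{2}-12m\eta\ =\ \frac{\rho^m}{50}\ >\ 0 .
\]
On this event the muted run is the true run, by (a), and $w$ does not learn $\theta^*$. This contradicts correctness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start from $V(\emptyset)\ge0$ and apply Lemma~\ref{lem:step} a total of $m-1$ times. This gives a set $E$ of size $m-1$ with $V(E)\ge m-1$. Lemma~\ref{lem:cost} completes the proof.
\end{proof}

For anonymous algorithms, the bound also holds on average over the agents.

\begin{corollary}
Let an anonymous algorithm of finite cost be correct on all networks. For every $\epsilon>0$, there is an instance with $\sum_i\E[N_i]\ge(m-1-\epsilon)n$.
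\end{corollary}
\begin{proof}
The proof for directed rings gives an $E$-window with $E\neq\Theta$ and value at least $m-1-\epsilon/2$. Close it into a ring as in Lemma~\ref{lem:cost}, and let $y$ be an agent outside the window. Add $L$ copies of the central agent, each listening only to its left neighbor and heard only by $y$. Up to the deadline, the transmissions of each copy have the same law as those of the central agent. Now let $L$ be large.
\end{proof}

\section{A Matching Algorithm That Does Not Need the Diameter}
The obstacle to ordinary flooding is noise. However long each agent samples, a large enough network contains many agents that temporarily eliminate the true state. If every such error and its retraction were flooded, the cost would grow with $n$. In Algorithm~\ref{alg:sub}, each agent relies on at most $m-1$ sources, and these are selected {\it independently of the signals}.

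\subsection{Components of the Algorithm}
\subsubsection*{Local estimates}
Let $\pi_{i,t}$ be the posterior of agent $i$ given its first $t$ signals, under the uniform prior. Let $\hat\theta_{i,t}$ be the smallest maximizer of $\pi_{i,t}$. This estimate is {\it wrong} if it is not in the class of $\theta^*$. Let $\beta_i<1$ be the largest value of $\sum_s\sqrt{l_i(s|\theta)l_i(s|\theta')}$ over the pairs that $i$ distinguishes, with $\beta_i=0$ if there are none. Markov's inequality for the square root of the likelihood ratio and a union bound give $\Prob(\hat\theta_{i,t}\text{ is wrong})\le m\beta_i^t$. For $\gamma>0$, let $\tau_i(\gamma)$ be the least $\tau\ge1$ with $m\beta_i^\tau/(1-\beta_i)\le\gamma$. The agent can compute this time, and
\begin{equation}\label{eq:tau}
\sum_{t\ge\tau_i(\gamma)}\Prob(\hat\theta_{i,t}\text{ is wrong})\le\gamma .
\end{equation}
In particular, the estimate is a.s.\ wrong only finitely often. In this section, $\tau_i=\tau_i(\epsilon/(2m))$.

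\subsubsection*{Tests and answers}
A {\it test} is an unordered partition of $\Theta$ into two nonempty sides. It {\it separates} the pairs of states on opposite sides. An {\it answer} to it is one of its sides, and is {\it right} if it contains $\theta^*$. Thus one $m$-bit vector names both a test and an answer. The {\it own tests} of agent $i$ are the partitions $\{C,\Theta\setminus C\}$ for its classes $C\ne\Theta$. Its own answer at time $t$ is the side containing $\hat\theta_{i,t}$. This answer is right unless the estimate is wrong.

\subsubsection*{Lists and epochs}
Each agent keeps a list of entries. An entry consists of a test, an answer, and a {\it provider}, which is a port or the agent itself. Only the provider can change the answer. Pointers towards the source of a changing value were used for maximum tracking by Hendrickx, Olshevsky and Tsitsiklis \cite{HOT}. Time is divided into epochs of $m-1$ steps.

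\begin{algorithm}[ht]
\caption{(\textbf{Elimination by Subscription}) Rule for agent $i$}\label{alg:sub}
\begin{algorithmic}[1]
\State Start with an empty list and a uniform belief
\For{each epoch}
\State At step $r$, send the answer of entry $r$ if it was created or changed in the previous epoch
\State At the end of the epoch, treat each vector received as an offer from its port
\State If the time is now at least $\tau_i$, add the current own answers as offers from $i$
\For{each offer, in a fixed order of providers and then of tests}
\If{an entry has the same test and provider}
\State Replace its answer by the offered one
\ElsIf{the test separates a pair that no test in the list separates}
\State Append the offer as a new entry
\EndIf
\EndFor
\State Make the belief uniform on the intersection of all answers (on $\Theta$ if it is empty)
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Algorithm}
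Let $T^*$ be the least time $T\ge\max_i\tau_i$ from which no local estimate is wrong. It is a.s.\ finite.

\begin{theorem}\label{thm:upper}
Fix $\epsilon>0$. In every instance, Algorithm~\ref{alg:sub} satisfies $\E[N_i]\le m-1+\epsilon$ for every agent $i$. From time $T^*+(m-1)(D+2)$ on, all beliefs equal $e_{\theta^*}$ and no agent transmits. Consequently, the infimum of the cost over algorithms that are correct on all networks is exactly $m-1$.
\end{theorem}

\begin{proof}
Each new entry strictly refines the partition of $\Theta$ generated by the tests in the list. Hence a list has at most $m-1$ entries, and Line 3 is well defined.

We first show that the tests, providers and creation times of all entries are deterministic. Once an offer has been processed, the list separates every pair that its test separates. So only the first offer of a given test by a given provider can create an entry. An agent first offers its own tests to itself at a deterministic time. A neighbor first offers a test in the epoch after it created the corresponding entry. Neither the order in Line 6 nor the condition in Line 9 involves the answers. The claim follows by induction on the epochs.

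Following providers backwards from any entry passes through entries created in earlier and earlier epochs. After some number $d\ge0$ of steps, it ends at an entry that some agent $j$ provides for itself. Both $j$ and $d$ are deterministic. The answers of the first entry are those of $j$'s entry, delayed by $d$ epochs. It therefore causes one transmission, plus one for each change of $j$'s answer. Every change involves a wrong estimate at one of two consecutive epoch ends, both at least $\tau_j$. By \eqref{eq:tau}, the expected number of changes is at most $2\cdot\epsilon/(2m)$. Summing over the entries gives
\[
\E[N_i]\le(m-1)(1+\epsilon/m)\le m-1+\epsilon .
\]

If one list separates a pair after epoch $k$, then the lists of its listeners do so after epoch $k+1$. Hence all lists do so after epoch $k+D$. No agent can therefore adopt a test more than $D$ epochs after its source did, which gives $d\le D$. Let $k^*$ be the first epoch that ends at or after $T^*$. By then every agent has processed its own tests, and all self-provided answers are right forever. By Assumption~\ref{as:ident}, after epoch $k^*+D$ every list separates all pairs, contains only right answers, and never changes again. Its answers intersect in $\{\theta^*\}$. No transmission occurs after epoch $k^*+D+1$, which ends before time $T^*+(m-1)(D+2)$. The last assertion follows from Theorem~\ref{thm:lower}.
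\end{proof}

\subsection{Discussion}
Algorithm~\ref{alg:sub} uses neither identifiers nor coins, and its analysis allows the signals of different agents to be dependent. The length of the messages does not affect the optimal cost. Theorem~\ref{thm:lower} permits any length. In the other direction, we can stretch each time-step into $2^m$ steps and send a vector as a single pulse at the step that it indexes. Thus $m-1+\epsilon$ expected pulses per agent suffice, at the price of a slowdown by the factor $2^m$.

\section{What Changes When the Diameter Is Known?}

\subsection{Undirected Networks with Identifiers}
Theorem~\ref{thm:lower} holds for undirected networks with identifiers. In that setting, a bound on the diameter removes all dependence on $m$. The proof combines time-slicing by identifiers, as in \cite{FL}, with aggregation along a tree.

\begin{proposition}\label{prop:three}
For all $D$ and $\epsilon>0$, there is an algorithm using identifiers that is correct on the undirected networks of diameter at most $D$, and has cost at most $3+\epsilon$ on them.
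\end{proposition}

\begin{proof}
An agent with identifier $x$ that has heard nothing before time $x(D+1)$ announces itself as the root at that time. Any other agent, on first hearing an announcement, picks one sender as its parent. At the next step it announces its own identifier and its parent's. The announcements started by the smallest identifier reach everyone before another root can arise. This builds a spanning tree, and each agent knows its children one step after its own announcement.

Let $\gamma=\epsilon/(m+1)$. Agent $i$, with identifier $x$, waits until it knows its children, all of them have reported, and the time is at least $\tau_i(\gamma2^{-x})$. It then {\it commits} to the class of its current estimate, and reports the intersection of that class with its children's reports. The root's report is relayed once by every agent. Each agent adopts the uniform belief on it, or on $\Theta$ if it is empty. So far each agent has transmitted at most three times.

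If the estimate of an agent ever leaves its committed class, the agent raises an alarm at the next multiple of $D+1$. Each agent transmits an alarm at most once, and messages due at the same step are merged. By the following multiple of $D+1$, everyone has heard the alarm. All agents then switch permanently to Algorithm~\ref{alg:sub}, with parameter $1$ and using only new signals. This is correct and adds at most $m$ expected transmissions.

If there is no alarm, then a.s.\ every committed class contains $\theta^*$, so the root's report is $\{\theta^*\}$. An alarm requires some agent to have a wrong estimate at or after its waiting time. By \eqref{eq:tau}, this has probability at most $\sum_{x\ge1}\gamma2^{-x}=\gamma$. The cost is at most $3+\gamma(1+m)=3+\epsilon$.
\end{proof}

\subsection{Elimination Algorithms on Directed Networks}
We now return to the setting of PoE-FC, with anonymous agents on a directed network of known diameter. Our bound here applies to the following class.

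\begin{definition}
An {\it elimination algorithm} is an anonymous algorithm without coins in which each agent uses its signals only through the two sequences of sets
\[
\{\theta:\pi_{i,t}(\theta)>\alpha/m\}\qquad\text{and}\qquad\arg\max_\theta\pi_{i,t}(\theta),
\]
for a fixed $\alpha\in(0,1)$. Its messages, memory and timing are unrestricted.
\end{definition}

PoE and PoE-FC use the first sequence, and Algorithm~\ref{alg:sub} uses the second. By Theorem~\ref{thm:upper}, the next bound is therefore tight for this class.

\begin{theorem}\label{thm:known}
Let $D\ge m+3$, and let an elimination algorithm be correct on all networks of diameter exactly $D$. For every $\epsilon>0$, there is an instance of diameter $D$ with at most $D+m(m+1)$ agents, in which $D+m+1$ agents satisfy $\E[N_i]\ge m-1-\epsilon$.
\end{theorem}

The proof uses the symmetry principle of Angluin \cite{angluin}: deterministic anonymous agents with the same inputs behave alike. Whenever an agent relays new evidence, we rewire the network so that many other agents are in exactly its position.

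\begin{proof}
{\it Ideal runs.} For each $c\in\Theta$, we use one agent $x_c$ that observes $1$ with probability $1-\gamma$ in state $c$, and with probability $\gamma$ in every other state. Otherwise it observes $0$. All other agents are blank, and signals are independent across agents. Choose $\gamma\in(0,1/2)$ so that $\gamma/(1-\gamma)\le\alpha/m$ and $(m-1)(1-2\gamma)^{m-1}\ge m-1-\epsilon$.

If $\theta^*\ne c$, the gambler's ruin formula shows that, with probability $1-2\gamma$, agent $x_c$ has seen more zeros than ones at every time $t\ge1$. Both of its sets then equal $\Theta\setminus\{c\}$ at all those times. Both sets of a blank agent always equal $\Theta$. The {\it ideal run} is the deterministic run with these sets as inputs. It is defined on any directed graph. The {\it transcript} of an agent is its sequence of messages and silences in this run.

\medskip\noindent{\it The pool.}
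The {\it pool} consists of blank agents $z_0,\dots,z_m$ and $u_1,\dots,u_D$, each with ports $0,\dots,m$. Initially, for $c\in\Theta$, port $c$ of $z_k$ listens to $z_{(k+c)\bmod(m+1)}$, and port $c$ of $u_k$ listens to $z_c$. Port $0$ of $z_k$ listens to $u_D$. Port $0$ of $u_k$ listens to $u_{k-1}$, where $u_0=z_0$. Each $x_c$ listens to $z_0,\dots,z_m$ and $u_D$, and is the first agent of a directed path $P_c$. These paths are disjoint from one another and from the pool.

For $j=0,\dots,m-1$, we construct a graph, a time $T_j$, and a set $R\subseteq\Theta$ with $|R|\ge m-j$. Each path will have at most $j+2$ agents, and the following will hold.
\begin{itemize}
\item[(i)] For $c\notin R$, port $c$ of every pool agent listens to the last agent of $P_c$. For $c\in R$, these ports have their initial wiring, and no agent outside $P_c$ listens to an agent of $P_c$.
\item[(ii)] For $c\in R$, the last agent $f_c$ of $P_c$ is blank. Its ports listen to the same agents as those of $z_0$, except that port $c$ listens to its predecessor on $P_c$. We call $f_c$ a {\it front}.
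\item[(iii)] Up to time $T_j$, every front has the same transcript as $z_0$, and this transcript contains at least $j$ transmissions.
\end{itemize}
By (i) and induction on time, all pool agents receive the same inputs and have the same transcript. For $j=0$, take $T_0=0$, $R=\Theta$ and $P_c=(x_c,f_c)$.

\medskip\noindent{\it Closing the graph.}
For $\theta\in R$, form $\mathcal G_\theta$ as follows. Delete $P_\theta$, and for each $c\in R\setminus\{\theta\}$, connect port $c$ of every pool agent to $f_c$. As long as the fronts have the pool's transcript, this changes nothing that any remaining agent receives.

We check that $\mathcal G_\theta$ has diameter exactly $D$. Every agent other than the $u_k$ listens to $u_D$. Every path agent reaches the whole pool within $m+1$ steps, and every $z_k$ reaches a path in one step. So these agents reach everyone within $m+3\le D$ steps. For $k<D$, the only listener of $u_k$ is $u_{k+1}$. Thus $u_k$ is at distance exactly $D-k+1$ from every agent outside $u_1,\dots,u_D$, and this equals $D$ for $k=1$. It reaches the later $u$'s sooner. If $k\ge2$, it reaches the earlier ones through $z_\theta$ within $D-k+2\le D$ steps.

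The network $\mathcal G_\theta$ contains $x_c$ exactly for $c\ne\theta$, so it satisfies Assumption~\ref{as:ident}. When $\theta^*=\theta$, its actual run is the ideal run with probability at least $(1-2\gamma)^{m-1}>0$. By correctness, the belief of $z_0$ tends to $e_\theta$ in the ideal run on $\mathcal G_\theta$.

\medskip\noindent{\it The inductive step.}
Let $j\le m-2$, so that $|R|\ge2$. Suppose that neither the pool nor any front transmits after $T_j$. Their transcripts then agree forever. Hence $z_0$ has the same beliefs in the ideal runs on all the networks $\mathcal G_\theta$ with $\theta\in R$, which is impossible. So there is a first time $T_{j+1}>T_j$ at which the pool or a front transmits. Before this time, all their transcripts agree.

If the pool transmits at $T_{j+1}$, leave its wiring as it is. Otherwise some front $f_c$ transmits. In that case, connect port $c$ of every pool agent to the predecessor of $f_c$. By (ii), $z_0$ now has exactly the wiring of $f_c$, so the pool behaves as $f_c$ does.

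This rewiring changes no transcript before $T_{j+1}$. To see this, let $t\le T_{j+1}$ and suppose that nothing has changed before $t$. The agents outside the pool have kept their wiring, so they act at time $t$ as they did before. The pool acts as $f_c$ does, which for $t<T_{j+1}$ is what it did before. This proves the claim, and shows that the pool now transmits at $T_{j+1}$. Delete $f_c$, which has no listener, and remove $c$ from $R$.

In either case, extend $P_{c'}$ for every $c'$ still in $R$ by a new front, wired as in (ii). Its predecessor has the pool's transcript before $T_{j+1}$. So the new front receives the same messages as $z_0$ before that time, and their transcripts agree up to and including $T_{j+1}$. This establishes (i)--(iii) for $j+1$.

\medskip
At stage $m-1$, take any $\theta\in R$. The network $\mathcal G_\theta$ has at most $D+m+1+(m-1)(m+1)=D+m(m+1)$ agents. In its ideal run, every pool agent transmits at least $m-1$ times. For $\theta^*=\theta$, the choice of $\gamma$ gives the stated expectation.
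\end{proof}

\section{Conclusions and Extensions}
For almost-sure learning with no bound on the size of the network and no shared randomness, the optimal worst-case number of expected transmissions per agent is $m-1$. The guarantee of \cite{SM} can thus be freed from knowledge of the diameter and made uniform over all networks. Longer messages, identifiers, private coins and unlimited patience give no further saving. Knowing the diameter does give a saving on undirected networks with identifiers. It gives none to elimination algorithms on directed networks of diameter at least $m+3$.

Several questions remain. The rings in Theorem~\ref{thm:lower} depend on the algorithm, and the proof gives no bound on their size. It would be interesting to obtain one for algorithms with a prescribed learning time. The proof also uses the independence of distant agents and the requirement of success with probability one. It therefore leaves open the cost when the agents share random bits or may fail with small probability. Finally, Theorem~\ref{thm:known} covers only elimination algorithms. We have not determined the optimal cost of general algorithms on directed networks of known diameter.

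\end{document}
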